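\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\val}{{\sf Val}}
\newcommand{\Sp}{{\sf Sp}}
\newcommand{\sT}{{\sf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sum-of-Squares Lower Bounds for Clique\\
from the Spectrum Alone, and a Matching Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a graph on $n$ vertices whose $\pm1$ adjacency matrix has operator
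norm at most $\lambda$. We ask how large the Sum of Squares (SOS) relaxations of
its clique number must be, if nothing else is known about $G$. For a uniformly
random graph $\lambda$ is of order $\sqrt n$. In that case Deshpande and
Montanari proved a lower bound of order $n^{1/3}/\log n$ at degree $4$, and later
work raised the exponent to $1/2$.

We prove that the least value of the degree-$2r$ relaxation over all such graphs
is $r\,(n/\lambda)^{1/r}$, up to absolute constant factors, whenever
$3\sqrt n\le\lambda\le n/2$ and $1\le r\le\log_2(n/\lambda)$. In particular, for
$\lambda$ of order $\sqrt n$ the exponent at degree $4$ is $1/4$. The basic
example is the binary symplectic graph. It has $\lambda=\sqrt n$ and, for fixed
$r$, value $(1+o(1))(r!\sqrt n)^{1/r}$.

A bound on one more matrix restores the exponent $1/3$. We also construct graphs
with $\lambda=O(\sqrt n)$ on which the witness studied by Deshpande and Montanari
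reaches order $n^{1/3}$, and no feasible point improves on it by more than a
constant factor. Our main lower bound turns a high-dimensional expander, found
among the cliques of $G$, into a witness.
\end{abstract}

\tableofcontents

\section{Introduction}

Lower bounds for convex relaxations are a main source of evidence that a
statistical problem is computationally hard. They are usually proved for a random
input, and the randomness enters through bounds on the norms of certain matrices.
It is natural to ask which of these norms matter, and what each of them implies.
We study this question for the Sum of Squares (SOS) relaxations of the maximum
clique problem.

Let $G$ be a graph on $[n]=\{1,\dots,n\}$. Set $A_{ij}=+1$ if $\{i,j\}$ is an
edge, and $A_{ij}=-1$ otherwise, including when $i=j$. The operator norm
\begin{align}
\lambda(G)\equiv\|A\|_2\in[\sqrt n,n]
\end{align}
is the standard measure of pseudorandomness at edge density $1/2$. A uniformly
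random graph has $\lambda(G)\lesssim\sqrt n$ with high probability \cite{FK81}.
(The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A
subscript $r$ allows the constant to depend on $r$.) We write $\val(G;2r)$ for the
upper bound on the clique number given by the SOS relaxation of degree $2r$.

For uniformly random graphs this quantity has been studied closely, because of the
hidden clique problem. Meka and Wigderson \cite{MW13} proposed a feasible point, or
witness, that gives equal weight to all cliques of the same size. A similar choice
had been made by Feige and Krauthgamer \cite{FK03} for a weaker hierarchy. Meka,
Potechin and Wigderson \cite{MPW15} used it to prove
$\val(G;2r)\ge C^{-r}(\sqrt n/\log n)^{1/r}$. Deshpande and Montanari \cite{DM15}
analyzed it at degree $4$ and obtained
\begin{align}
\val(G;4)\gtrsim \frac{n^{1/3}}{\log n}\,.\label{eq:DM}
\end{align}
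Their argument expands the witness into matrices indexed by small bipartite graphs,
called ribbons, and estimates these by the moment method. Hopkins, Kothari and
Potechin \cite{HKP15} showed that the exponent of this witness at degree $2r$ is
$1/(r+1)$. Other witnesses reach the exponent $1/2$, first at degree $4$
\cite{HKP15,RS15} and then at every fixed degree \cite{BHK19}. At degree $4$ the
logarithmic loss was recently removed \cite{XFQT26}. (The programs in these papers
differ slightly in their side constraints.)

Much less is known without randomness. The work closest to ours is that of Kunisky
and Yu \cite{KY22}, who carried the analysis of \cite{DM15} over to Paley graphs
by means of character sums and proved $\val(G;4)\gtrsim n^{1/3}$. Their experiments
led to the conjecture that degree $4$ improves polynomially on $\sqrt n$ for those
graphs \cite[Conjecture 28]{BDL26}. Such an improvement occurs for the sparse
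triangle-free graphs of Alon \cite{Alo94}, but we know of no earlier example with
$\lambda(G)\lesssim\sqrt n$. In a related direction, \cite{MRX20,Kun20} give
deterministic conditions under which a degree-$2$ solution over the hypercube
extends to higher degree. Those results do not involve clique constraints.

In this paper we determine what a bound on $\lambda(G)$ implies at each level of
the hierarchy. For $3\sqrt n\le\lambda\le n/2$ and $1\le r\le\log_2(n/\lambda)$, we
prove
\begin{align}
\min_{G:\ \lambda(G)\le\lambda}\ \val(G;2r)\ \asymp\
r\Big(\frac n\lambda\Big)^{1/r},\label{eq:first}
\end{align}
where the minimum is over graphs on $n$ vertices. For larger $r$ the minimum has
order $\log(n/\lambda)$. Thus the exponent $1/(2r)$ of \cite{MPW15} holds for
\emph{every} graph with $\lambda(G)\lesssim\sqrt n$, and the factor $C^{-r}$ can be
replaced by a multiple of $r$. On the other hand, none of the later improvements of
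the exponent, starting with \eqref{eq:DM}, holds for all such graphs, whichever
witness is used.

We obtain three further results.
\begin{itemize}
\item For the symplectic graph on $n=4^m$ vertices, which has
$\lambda(G)=\sqrt n$, we find the leading constant at every fixed degree. For
instance, degree $2$ gives $(1+o(1))\sqrt n$ and degree $4$ gives
$(\sqrt2+o(1))\,n^{1/4}$. On this graph the Meka--Wigderson witness is
asymptotically optimal.

\item A single estimate of \cite{DM15} accounts for the step from $1/4$ to $1/3$.
Let $\Lambda(G)$ be the norm of the matrix of the four-cycle ribbon. Every graph with
$\lambda(G)\lesssim\sqrt n$ and $\Lambda(G)\le n^{4/3}$ satisfies \eqref{eq:DM}
without the logarithm. The same two norms give a bound at every fixed degree.

\item Under these two assumptions the order $n^{1/3}$ is optimal, over all feasible
points. More generally, for $n^{4/3}\le L\le n^{3/2}$ and a large enough constant
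$C_0$, the least degree-$4$ value over graphs with $\lambda(G)\le C_0\sqrt n$ and
$\Lambda(G)\le L$ has order $n/\sqrt L$.
\end{itemize}

Section \ref{sec:main} states the theorems and derives \eqref{eq:first} from them.
Section \ref{sec:strategy} introduces the objects used in the proofs and explains
where the exponents come from. Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

Let $\cG$ be the $0/1$ adjacency matrix of $G$, so that $A=2\cG-\one\one^\sT$. For
$S\subseteq[n]$, let $\cG_S$ be $1$ if $S$ is a clique and $0$ otherwise. We define
$\val(G;2r)$ as the value of the following program, in which the rows and columns
of $X$ are indexed by the subsets of $[n]$ of size at most $r$:
\begin{align}
\text{maximize}\quad&\sum_{i\in[n]}X_{\{i\},\{i\}}\label{eq:sdp}\\
\text{subject to}\quad&X\succeq0,\qquad X_{S,T}\in[0,1],\qquad
X_{\emptyset,\emptyset}=1,\nonumber\\
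&X_{S,T}\text{ depends only on }S\cup T,\text{ and is $0$ if }\cG_{S\cup T}=0.
\nonumber
\end{align}
For $r=2$ this is the program of \cite{DM15}. Its value is nonincreasing in $r$ and
is at least the clique number.

\subsection{A Sum of Squares lower bound for every pseudorandom graph}

We state the lower bound for an arbitrary edge density $p$. When $p=1/2$, one can
take $\eps=\lambda(G)/n$.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $p\in(0,1]$ and $0<\eps\le(p/10)^{2r}$. If
$\|\cG-p\one\one^\sT\|_2\le\eps pn$, then
\begin{align}
\val(G;2r)\ge\frac{p^2}{350}\;r\,\eps^{-1/r}.
\end{align}
\end{theorem}

We do not claim that the dependence on $p$ is optimal.

\subsection{A matching Sum of Squares upper bound}

Equip $\F_2^{2m}$ with the alternating form
$[s,s']=\sum_{i=1}^m(s_is'_{m+i}+s_{m+i}s'_i)$. A labeling
$\sigma:[n]\to\F_2^{2m}$ defines a graph $G_\sigma$, in which $i$ and $j$ are
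adjacent when $[\sigma(i),\sigma(j)]=1$. If $\sigma$ is a bijection, we obtain the
\emph{symplectic graph} $\Sp_m$. Apart from the isolated vertex $0$, it is strongly
regular.

Let $H$ be the $4^m\times4^m$ matrix $H_{s,s'}=(-1)^{[s,s']}$. It is symmetric and
$H^2=4^mI$, so $\|H\|_2=2^m$. For $\Sp_m$ we have $A=-H$. Hence
$\lambda(\Sp_m)=\sqrt n$, the least possible value.

A \emph{Meka--Wigderson witness} is a matrix of the form
\begin{align}
M_{S,T}=\alpha_{|S\cup T|}\,\cG_{S\cup T},\qquad\alpha_0=1.\label{eq:MW}
\end{align}

\begin{theorem}\label{thm:sp}
$(a)$ For all $m,r\ge1$ and every labeling $\sigma:[n]\to\F_2^{2m}$,
\begin{align}
\val(G_\sigma;2r)\le(r!\,2^m)^{1/r}+14r.
\end{align}
$(b)$ For fixed $r$ and $n=4^m\to\infty$,
\begin{align}
\val(\Sp_m;2r)=(1+o(1))\,(r!\sqrt n)^{1/r},
\end{align}
and a Meka--Wigderson witness attains this value up to a factor $1+o(1)$.
\end{theorem}

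Together, the two theorems give \eqref{eq:first}.

\begin{corollary}\label{cor:min}
Let $3\sqrt n\le\lambda\le n/2$, and let $v_r$ be the minimum of $\val(G;2r)$ over
graphs on $n$ vertices with $\lambda(G)\le\lambda$. For $1\le r\le\log_2(n/\lambda)$,
\begin{align}
\frac{r}{2400}\Big(\frac n\lambda\Big)^{1/r}\le v_r\le
11\,r\Big(\frac n\lambda\Big)^{1/r}.
\end{align}
For $r>\log_2(n/\lambda)$ we have $v_r\asymp\log(n/\lambda)$.
\end{corollary}

\begin{proof}
Put $\ell=\log_2(n/\lambda)\ge1$ and suppose $\lambda(G)\le\lambda$. Then $G$ has a
clique of size at least $\ell/6$. This is trivial if $\ell<6$, and otherwise follows
from Proposition \ref{prop:law} below with $p=1/2$ and $d=\lfloor\ell/3\rfloor$.

Let $r\le\ell$. If $n/\lambda\ge400^r$, the lower bound follows from Theorem
\ref{thm:lower}. If not, then $r(n/\lambda)^{1/r}\le400\ell$, and the clique
suffices.

For the upper bound, choose $m$ with $2n/\lambda\le2^m<4n/\lambda$, and a labeling
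$\sigma$ that uses each label at most $\lceil n/4^m\rceil$ times. Then
$A=-\Phi H\Phi^\sT$, where $\Phi$ is the incidence matrix of vertices and labels.
Since $\|\Phi\|_2^2\le\lceil n/4^m\rceil$,
\[
\lambda(G_\sigma)\le n2^{-m}+2^m\le\frac\lambda2+\frac{4n}\lambda\le\lambda .
\]
Theorem \ref{thm:sp}$(a)$ gives $\val(G_\sigma;2r)\le4r(n/\lambda)^{1/r}+14r$, and
$(n/\lambda)^{1/r}\ge2$. Finally, for $r>\ell$ we have
$\ell/6\le v_r\le v_{\lfloor\ell\rfloor}\le44\ell$.
\end{proof}

\begin{remark}
The test studied in \cite{DM15} reports a hidden clique of size $k$ when the value
of the relaxation exceeds $c_*k$. Fix $r$ and $c_*\in(0,1)$, and hide the clique in
a host graph with $\lambda(G)\lesssim\sqrt n$. Adding edges cannot lower the value.
So if $k$ is a small enough multiple of $n^{1/(2r)}$, the test reports a clique
whether or not one was added, for every such host. For the host $\Sp_m$, it is
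correct in both cases as soon as $c_*k\ge(r!\sqrt n)^{1/r}+14r$.
\end{remark}

\subsection{The Meka--Wigderson witness and the exponent $1/3$}

For $n\ge2$, define a matrix $B$ indexed by unordered pairs of distinct vertices:
\begin{align}
B_{\{i,j\},\{k,l\}}=A_{ik}A_{il}A_{jk}A_{jl},\qquad\Lambda(G)\equiv\|B\|_2 .
\end{align}
Up to scaling, $B$ agrees with the matrix $J_{4,1}$ of \cite{DM15} except on
intersecting pairs, which change the norm by at most $2n$. The estimate given there
says that $\Lambda(G)\lesssim n\log n$ for a uniformly random graph, with high
probability.

\begin{theorem}\label{thm:two}
For each $r\ge2$ there is $\kappa_r>0$ with the following property. Every graph $G$
on $n\ge2$ vertices has a feasible Meka--Wigderson witness of degree $2r$ whose value
is at least
\begin{align}
\kappa_r\min\bigg\{\Big(\frac{n}{\lambda(G)}\Big)^{2/(r+1)},\
\Big(\frac{n^2}{\Lambda(G)}\Big)^{1/r}\bigg\}.\label{eq:two}
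\end{align}
\end{theorem}

For a uniformly random graph this has order $n^{1/(r+1)}$. So the logarithmic losses
in the analyses of \cite{DM15,HKP15} are not needed for witnesses of the form
\eqref{eq:MW}. The next theorem shows that no other witness can avoid the second
term of \eqref{eq:two}.

\begin{theorem}\label{thm:sample}
There is an absolute constant $C_0$ such that, for all large $n$ and all
$L\in[n\log n,\,n^{3/2}]$, some graph $G$ on $n$ vertices satisfies
$\lambda(G)\le C_0\sqrt n$, $\Lambda(G)\le L$ and
\begin{align}
\val(G;2r)\le\Big(\frac{32\,r!\,n^2}{L}\Big)^{1/r}+14r\qquad\text{for every }r\ge1.
\end{align}
\end{theorem}

\begin{corollary}\label{cor:third}
Fix $r\ge2$. Let $n$ be large and $n^{1+1/(r+1)}\le L\le n^{3/2}$. Then
\[
\min\big\{\val(G;2r):\ \lambda(G)\le C_0\sqrt n,\ \Lambda(G)\le L\big\}
\asymp_r(n^2/L)^{1/r},
\]
where $G$ ranges over graphs on $n$ vertices. In particular, there are graphs with
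$\lambda(G)\lesssim\sqrt n$ for which both $\val(G;4)$ and the value of the best
Meka--Wigderson witness have order $n^{1/3}$.
\end{corollary}

\begin{proof}
In this range $(n^2/L)^{1/r}\le n^{1/(r+1)}$, so Theorems \ref{thm:two} and
\ref{thm:sample} match. For the last claim take $r=2$ and $L=n^{4/3}$.
\end{proof}

For $L$ much smaller than $n^{1+1/(r+1)}$ the two theorems do not match. In
particular, we do not know whether $\lambda(G)\lesssim\sqrt n$ and
$\Lambda(G)\lesssim n\log n$ force an exponent larger than $1/3$ at degree $4$.

\section{Further definitions and proof strategy}\label{sec:strategy}

This section sets up the proofs and describes them informally. We begin with the
upper bound at degree $4$.

The spectral bound for $\Sp_m$ applies $\|H\|_2=\sqrt n$ to the indicator vector of
a clique of size $k$, and gives $k\lesssim\sqrt n$. Consider instead the sums of two
vertices of the clique. A parity argument shows that these $\binom k2$ sums are
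distinct. Moreover, any four distinct vertices of the clique satisfy
$[s_1+s_2,s_3+s_4]=1+1+1+1=0$. So the sums index a submatrix of $H$ that is nearly
constant, and the same spectral bound gives $\binom k2\le(1+o(1))\sqrt n$. Each step
involves only four vertices at a time, and this is why degree $4$ suffices. Passing
to sums before using the norm of a Hadamard matrix is the idea behind Bourgain's
two-source extractor \cite{Bou05}. There the growth of the set of sums comes from a
sum-product theorem. Here it follows from the clique constraints.

Both lower bounds start from one identity. Suppose $X_{S,T}=\chi(S\cup T)$, and let
$f$ be a vector indexed by sets of size at most $r$. Splitting $S\cup T$ into
$S\cap T$, $S\setminus T$ and $T\setminus S$ gives
\begin{align}
f^\sT Xf=\sum_{c=0}^r\ \sum_{a,b=0}^{r-c}\frac1{c!\,a!\,b!}
\sum_{C,P,Q}\chi(C\cup P\cup Q)\,f_{C\cup P}\,f_{C\cup Q}.\label{eq:split}
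\end{align}
The inner sum is over tuples $C,P,Q$ of lengths $c,a,b$, whose $c+a+b$ entries are
all distinct. If $P$ and $Q$ were independent given $C$, the terms with a given $c$
would add up to an average of squares. The task is to control the dependence.

For the Meka--Wigderson witness we do this by a ribbon expansion, following
\cite{DM15,HKP15}.

\begin{definition}
A \emph{ribbon} is a bipartite graph $t\subseteq[a]\times[b]$, with $a,b\ge1$ and no
isolated vertex. For $P\in[n]^a$ and $Q\in[n]^b$, put
$A_t(P,Q)=\prod_{(i,j)\in t}A_{P_iQ_j}$. The \emph{normalized norm} $\eps(t)$ is the
supremum of $|\E[\phi(P)\psi(Q)A_t(P,Q)]|$. Here $P,Q$ are independent and uniform,
$\E\phi^2\le1$, $\E\psi^2\le1$, and $\phi,\psi$ vanish on tuples with a repeated
entry.
\end{definition}

We will see that the witness can have value of order $K$ if $\eps(t)K^{(a+b)/2}$ is
small for every ribbon with $a,b\le r$. There are three kinds of ribbons.
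\begin{center}
\begin{tabular}{lcc}
\hline
Ribbon & Bound on $\eps(t)$ & Sufficient condition\\
\hline
not complete bipartite & $(\lambda/n)^2$ & $K\ll(n/\lambda)^{2/r}$\\
complete, with $a=1$ or $b=1$ & $\lambda/n$ & $K\ll(n/\lambda)^{2/(r+1)}$\\
complete, with $a,b\ge2$ & $\min\{\lambda/n,\,2\Lambda/n^2\}$ &
$K\ll\max\{n/\lambda,\,n^2/\Lambda\}^{1/r}$\\
\hline
\end{tabular}
\end{center}
For a random graph the second line is the bottleneck, and it gives $n^{1/3}$ at
$r=2$. For $\Sp_m$ the third line is the bottleneck, and it gives $n^{1/4}$.

The expansion has more than $2^{r^2}$ terms, and bounding them one at a time loses
the dependence on $r$. For Theorem \ref{thm:lower} we therefore use a different
witness, built from a random clique.

\begin{definition}
A \emph{clique law} of length $d$ is the law of an exchangeable sequence
$(v_1,\dots,v_d)$ of distinct, pairwise adjacent vertices. It is
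\emph{$\gamma$-expanding} if, for every $0\le j\le d-2$ and conditionally on any
value of $(v_1,\dots,v_j)$ of positive probability, all functions $\phi,\psi$ satisfy
\[
|\Cov(\phi(v_{j+1}),\psi(v_{j+2}))|\le
\gamma\sqrt{\Var\phi(v_{j+1})\,\Var\psi(v_{j+2})}.
\]
For $|S|=j$, we write $\pi(S)$ for the probability that $(v_1,\dots,v_j)$ equals a
fixed ordering of $S$.
\end{definition}

This is two-sided local spectral expansion, stated in probabilistic terms. The
witness is
\begin{align}
X_{S,T}=K^{|S\cup T|}\,\pi(S\cup T).\label{eq:poisson}
\end{align}
These would be the moments of a clique of Poisson size with mean $K$, if the sequence
could be continued indefinitely. We show that $X\succeq0$ for $K$ up to order
$r\gamma^{-1/r}$.

\section{Proofs}\label{sec:proofs}

\subsection{Definitions and notations}

For a function $\phi$ on a probability space, $\|\phi\|=(\E\phi^2)^{1/2}$, and
$\langle\cdot,\cdot\rangle$ is the corresponding inner product. A tuple with distinct
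entries is identified with its underlying set when it is used as an index. We write
$N(S)$ for the set of common neighbors of $S$, with $N(\emptyset)=[n]$.

The constraint $X_{S,T}\le1$ in \eqref{eq:sdp} follows from the others. Indeed
$X_{S,S}=X_{S,\emptyset}$, so $X\succeq0$ gives $X_{S,S}^2\le X_{S,S}$, and then
$X_{S,T}^2\le X_{S,S}X_{T,T}\le1$. Hence \eqref{eq:poisson}, and \eqref{eq:MW} with
all $\alpha_j\ge0$, are feasible as soon as they are positive semidefinite.

\subsection{Main technical results and proof of Theorem \ref{thm:lower}}

\begin{proposition}\label{prop:psd}
Suppose $G$ has a $\gamma$-expanding clique law of length $2r$. If $K\ge r/4$ and
\begin{align}
\gamma\,r^2\,(8eK/r)^r\le1,\label{eq:cond}
\end{align}
then the matrix \eqref{eq:poisson} is positive semidefinite. Consequently
$\val(G;2r)\ge K$.
\end{proposition}

\begin{proposition}\label{prop:law}
Let $d\ge2$, $p\in(0,1]$ and $0<\eps\le(p/4)^d$. If
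$\|\cG-p\one\one^\sT\|_2\le\eps pn$, then $G$ has a $\gamma$-expanding clique law of
length $d$, with $\gamma=4\eps(2/p)^d$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Proposition \ref{prop:law} applies with $d=2r$ and gives $\gamma=4\eps(4/p^2)^r$.
Let $K=p^2r\eps^{-1/r}/350$. The assumption on $\eps$ gives
$K\ge100r/350\ge r/4$. Since $4r^2\le4^r$,
\[
\gamma\,r^2(8eK/r)^r=4r^2\Big(\frac{32e}{350}\Big)^r\le
\Big(\frac{128e}{350}\Big)^r\le1 .
\]
Proposition \ref{prop:psd} now gives $\val(G;2r)\ge K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:psd}}

In this subsection $C,P,Q$ are consecutive blocks, of lengths $c,a,b$, of a sequence
drawn from the clique law. The following lemma is a form of the known bound on swap
walks \cite{AJT19,DD19}. We include its short proof.

\begin{lemma}\label{lem:swap}
If $c+a+b\le2r$ then, conditionally on any value of $C$,
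\[
|\Cov(\phi(P),\psi(Q))|\le ab\,\gamma\,\|\phi\|\,\|\psi\|,
\]
where the norms are taken under the conditional law.
\end{lemma}

\begin{proof}
The covariance vanishes if $a=0$ or $b=0$. For $a,b\ge1$, let $\rho(a,b)$ be the best
constant, over all $c\le2r-a-b$ and all values of $C$. Then $\rho(1,1)\le\gamma$, and
$\rho$ is symmetric. Let $a\ge2$, and let $u$ be the first entry of $P$. We have
\[
\Cov(\phi,\psi)=\E\,\Cov(\phi,\psi\mid u)+\Cov(\E[\phi\mid u],\psi).
\]
By Cauchy--Schwarz, the first term is at most $\rho(a-1,b)\|\phi\|\|\psi\|$ in
absolute value. The second is at most $\rho(1,b)\|\phi\|\|\psi\|$. Hence
$\rho(a,b)\le a\rho(1,b)\le ab\rho(1,1)$.
\end{proof}

Fix a vector $f$. For $0\le j\le r$, let $f_j$ be the function
$(v_1,\dots,v_j)\mapsto f_{\{v_1,\dots,v_j\}}$. Let $D$ send a function of
$(v_1,\dots,v_j)$ to its conditional expectation given $(v_1,\dots,v_{j-1})$. This
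operator does not increase norms. Define
\[
h_c=\sum_{a=0}^{r-c}\frac{K^a}{a!}\,D^af_{c+a},\qquad
Z=\sum_{c=0}^r\frac{K^c}{c!}\,\|h_c\|^2 .
\]
For the matrix \eqref{eq:poisson}, identity \eqref{eq:split} reads
\[
f^\sT Xf=\sum_{c=0}^r\ \sum_{a,b=0}^{r-c}\frac{K^{c+a+b}}{c!\,a!\,b!}\,
\E\big[f_{c+a}(C,P)f_{c+b}(C,Q)\big].
\]
Condition on $C$, and apply Lemma \ref{lem:swap} and Cauchy--Schwarz. The last
expectation is then seen to be at least
$\langle D^af_{c+a},D^bf_{c+b}\rangle-r^2\gamma\|f_{c+a}\|\|f_{c+b}\|$. Therefore
\begin{align}
f^\sT Xf\ge Z-\gamma r^2\sum_{c=0}^r\frac{K^c}{c!}
\bigg(\sum_{a=0}^{r-c}\frac{K^a}{a!}\|f_{c+a}\|\bigg)^2.\label{eq:Zerr}
\end{align}

We now express the error in terms of $h$. The identity $e^{-Kz}e^{Kz}=1$ inverts the
definition of $h$:
\[
f_j=\sum_{b=0}^{r-j}\frac{(-K)^b}{b!}\,D^bh_{j+b}.
\]
By the triangle inequality, the binomial theorem and Cauchy--Schwarz,
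\[
\bigg(\sum_{a=0}^{r-c}\frac{K^a}{a!}\|f_{c+a}\|\bigg)^2\le
\bigg(\sum_{i=0}^{r-c}\frac{(2K)^i}{i!}\|h_{c+i}\|\bigg)^2\le
\bigg(\sum_{i=0}^{r}\frac{(4K)^i}{i!}\bigg)
\sum_{i=0}^{r-c}\frac{K^i}{i!}\|h_{c+i}\|^2 .
\]
Since $4K\ge r$, the first factor on the right is at most
$(4K/r)^r\sum_ir^i/i!\le(4eK/r)^r$. Also
\[
\sum_{c=0}^r\frac{K^c}{c!}\sum_{i=0}^{r-c}\frac{K^i}{i!}\|h_{c+i}\|^2=
\sum_{j=0}^r\frac{(2K)^j}{j!}\|h_j\|^2\le2^rZ .
\]
Substituting in \eqref{eq:Zerr} gives
$f^\sT Xf\ge\big(1-\gamma r^2(8eK/r)^r\big)Z$, which is nonnegative by
\eqref{eq:cond}. The objective value of $X$ is $K\sum_i\pi(\{i\})=K$. \qed

\subsection{Proof of Proposition \ref{prop:law}}

A spectral bound does not prevent some cliques from having few common neighbors, so
we first discard those cliques. Put $q=p/2$, so that $\eps\le(q/2)^d$. Call a clique
$S$ \emph{good} if
\[
|N(T)|\ge nq^{|T|}\qquad\text{for every }T\subseteq S.
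\]
The empty set is good, and subsets of good cliques are good. For a good clique $S$,
let $V_S$ be the set of $v\notin S$ such that $S\cup\{v\}$ is good.

\begin{lemma}\label{lem:good}
If $S$ is good and $|S|\le d-1$, then $|N(S)\setminus V_S|\le\eps pn$ and
$|V_S|\ge nq^{d-1}/2$.
\end{lemma}

\begin{proof}
If $v\in N(S)\setminus V_S$, then for some $T\subseteq S$ the vertex $v$ has fewer
than $q|N(T)|$ neighbors in $N(T)$. In that case the $v$-th entry of
$(\cG-p\one\one^\sT)\one_{N(T)}$ exceeds $p|N(T)|/2$ in absolute value. This vector
has squared length at most $(\eps pn)^2|N(T)|$. So each $T$ accounts for at most
$4\eps^2n^2/|N(T)|\le4\eps^2nq^{1-d}$ vertices. Summing over $T$,
\[
|N(S)\setminus V_S|\le4\eps^2n(2/q)^{d-1}\le2q\eps n=\eps pn .
\]
The second claim follows from $|N(S)|\ge nq^{d-1}$ and $\eps p\le q^{d-1}/2$.
\end{proof}

For a good clique $S$ with $|S|\le d-2$, let $\Gamma_S$ be the graph on $V_S$ in
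which distinct $u,v$ are adjacent when $S\cup\{u,v\}$ is good. Set
$\gamma_0=2\eps q^{-d}$, and note that $\gamma_0\le2^{1-d}$.

\begin{lemma}\label{lem:link}
The graph $\Gamma_S$ is connected. Apart from the eigenvalue $1$, all eigenvalues of
its simple random walk lie in $[-\gamma_0,\gamma_0]$.
\end{lemma}

\begin{proof}
The neighborhood of $u$ in $\Gamma_S$ is $V_{S\cup\{u\}}$, so all degrees are at
least $nq^{d-1}/2$. By Lemma \ref{lem:good} applied to the cliques $S\cup\{u\}$, the
graph $\Gamma_S$ is obtained from the subgraph of $G$ induced on $V_S$ by removing at
most $\eps pn$ edges at each vertex. Its adjacency matrix is therefore within
$2\eps pn$ of $p\one\one^\sT$ in operator norm. Divide each row and each column by
the square root of its degree. The resulting matrix is similar to the transition
matrix of the walk, and it is within
\[
\frac{2\eps pn}{nq^{d-1}/2}=8\eps q^{2-d}\le\gamma_0
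\]
of a matrix of rank one. So its second singular value is at most $\gamma_0<1$. Both
claims follow.
\end{proof}

By Lemma \ref{lem:good}, every good clique of size less than $d$ extends to one of
size $d$. Let $(v_1,\dots,v_d)$ be a uniformly random good clique of size $d$, in
uniformly random order. Condition on $(v_1,\dots,v_j)$ being an ordering of $S$,
where $j\le d-2$. Then $(v_{j+1},v_{j+2})$ is one step of a stationary reversible
walk, whose possible moves are exactly the edges of $\Gamma_S$. By Lemma
\ref{lem:link}, the eigenvalue $1$ of this walk is simple. It suffices to show that
its other eigenvalues are at most $2\gamma_0$ in absolute value.

For $j=d-2$ the walk is the simple random walk on $\Gamma_S$, and Lemma
\ref{lem:link} gives the bound $\gamma_0$. For smaller $j$ we use Oppenheim's descent
argument \cite{Opp18}. Suppose that a bound $\gamma'<1$ holds for all good cliques of
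size $j+1$. Let $\phi$ be an eigenfunction for $S$ with mean $0$, norm $1$ and
eigenvalue $\nu<1$. Let $w,u,v$ be the next three entries of the sequence. Since
$\E[\phi(u)\mid w]=\E[\phi(v)\mid w]=\nu\phi(w)$,
\[
|\nu-\nu^2|=|\E\,\Cov(\phi(u),\phi(v)\mid w)|\le
\gamma'\,\E\Var(\phi(u)\mid w)=\gamma'(1-\nu^2).
\]
Dividing by $1-\nu$ gives $|\nu|\le\gamma'(1+|\nu|)$, that is,
$|\nu|\le(1/\gamma'-1)^{-1}$. So each step lowers the reciprocal of the bound by one.
There are $d-2$ steps, and $1/\gamma_0\ge2^{d-1}\ge2(d-2)$. Hence every bound is at
most $2\gamma_0=4\eps(2/p)^d$. When there is at least one step we have $d\ge3$ and
$2\gamma_0\le1/2$, so the condition $\gamma'<1$ holds throughout. \qed

\subsection{Proof of Theorem \ref{thm:sp}$(a)$}

Let $X$ be feasible for $G_\sigma$. It defines a linear functional $\pE$ on
polynomials of degree at most $2r$ in $x_1,\dots,x_n$. To evaluate it, reduce modulo
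$x_i^2=x_i$ and send $x_{S\cup T}=\prod_{i\in S\cup T}x_i$ to $X_{S,T}$. Then
$\pE1=1$, and $\pE g^2\ge0$ when $\deg g\le r$.

If two polynomials of degree at most $2r$ agree at the indicator vector of every
clique, then $\pE$ gives them the same value. Indeed, by induction on $|S|$, the
multilinear form of their difference has coefficient zero at every clique $S$.

Write $k=\sum_ix_i$, so that the objective is $\pE k$. Define two monic polynomials
of degree $r$:
\[
\xi(z)=r!\binom zr,\qquad
\zeta(z)=r!\sum_{i=0}^r(-1)^{r-i}\binom ri\binom{z-r}i .
\]
Set $R=(r!\,2^m)^{1/r}$ and $g(z)=\xi(z)\,(\zeta(z)-R^r)$.

\begin{lemma}\label{lem:cert}
We have $\pE\,g(k)\le0$.
\end{lemma}

\begin{proof}
Put $\sigma(S)=\sum_{i\in S}\sigma(i)$. For $s\in\F_2^{2m}$, let $y_s$ be the sum of
the monomials $x_S$ with $|S|=r$ and $\sigma(S)=s$. We evaluate $y^\sT y$ and
$y^\sT Hy$ at the indicator vector of a clique.

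Let $S,T$ be subsets of size $r$ of this clique. If $S\ne T$, their symmetric
difference $U$ is nonempty and has even size. For $i\in U$ we get
$[\sigma(i),\sigma(U)]=|U|-1=1$ in $\F_2$. So $\sigma(U)\ne0$, that is,
$\sigma(S)\ne\sigma(T)$. Furthermore, for all $S,T$,
\[
[\sigma(S),\sigma(T)]\equiv r^2-|S\cap T|\equiv|T\setminus S|\pmod2 .
\]
Therefore, at the indicator vector of every clique,
\[
y^\sT y=\binom kr,\qquad
y^\sT Hy=\binom kr\sum_{i=0}^r(-1)^i\binom ri\binom{k-r}i .
\]
It follows that $-g(k)$ agrees on cliques with
$(r!)^2\,y^\sT\big(2^mI-(-1)^rH\big)y$. Since $\|H\|_2=2^m$, the latter is a sum of
squares of polynomials of degree $r$.
\end{proof}

The program does not fix the value of $k$, so it remains to turn Lemma \ref{lem:cert}
into a bound on $\pE k$. For $r=1$ we have $g(z)=z(z-2-R)$. Hence
$(\pE k)^2\le\pE k^2\le(R+2)\pE k$, and we are done. Assume from now on that $r\ge2$.

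\begin{lemma}\label{lem:roots}
All roots of $\xi$ and $\zeta$ are real and lie in $[0,7r]$.
\end{lemma}

\begin{proof}
This is clear for $\xi$. We have $\zeta(z)=p_r(z-r)$, where
$p_j(z)=j!\sum_i(-1)^{j-i}\binom ji\binom zi$ is a Meixner polynomial. The generating
function of these polynomials is
\[
\Theta(u)=\sum_{j\ge0}p_j(z)\frac{u^j}{j!}
=\sum_{i\ge0}\binom zi\frac{u^i}{(1+u)^{i+1}}
=\frac{(1+2u)^z}{(1+u)^{z+1}}.
\]
It satisfies $(1+u)(1+2u)\Theta'=(z-1-2u)\Theta$. Comparing coefficients gives
\[
p_{j+1}=(z-3j-1)p_j-2j^2p_{j-1}.
\]
Thus $p_r$ is the characteristic polynomial of the symmetric tridiagonal matrix with
diagonal entries $3j+1$, $0\le j<r$, and off-diagonal entries $\sqrt2\,j$,
$1\le j<r$. By Gershgorin's theorem its roots lie in $[-1,6r]$.
\end{proof}

Let $z_*=R+14r$, $Y=R+7r$ and $\beta=\xi(z_*)\zeta'(z_*)$. By Lemma \ref{lem:roots},
$\zeta(z_*)\ge R^r$ and $\beta\ge rY^{2r-1}$. We claim that
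\begin{align}
g(z)\ge\beta\,(z-z_*)\qquad\text{for all real }z.\label{eq:line}
\end{align}
\begin{itemize}
\item On $[7r,\infty)$, both $\xi$ and $\zeta$ are nonnegative, increasing and convex.
So on this interval
\[
g(z)\ge\xi(z)\big(\zeta(z)-\zeta(z_*)\big)\ge
\xi(z_*)\big(\zeta(z)-\zeta(z_*)\big)\ge\beta(z-z_*).
\]
\item On $[-R,7r]$ we have $|\xi|,|\zeta|\le Y^r$ and $z_*-z\ge Y$. So
$g(z)\ge-2Y^{2r}\ge\beta(z-z_*)$.
\item On $(-\infty,-R]$, the polynomials $\xi$ and $\zeta$ have the same sign and
$|\zeta|\ge R^r$. So $g(z)\ge0\ge\beta(z-z_*)$.
\end{itemize}
This proves \eqref{eq:line}. A nonnegative univariate polynomial of degree $2r$ is a
sum of squares of polynomials of degree at most $r$. Therefore
$\beta(\pE k-z_*)\le\pE g(k)\le0$, which gives $\pE k\le R+14r$. \qed

\subsection{Controlling the ribbons and proof of Theorem \ref{thm:two}}
\label{sec:ribbons}

Write $\lambda=\lambda(G)$ and $\Lambda=\Lambda(G)$. For the path with three edges,
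the inequality behind part $(ii)$ of the next lemma appears in \cite{DM15}, with a
different proof.

\begin{lemma}\label{lem:ribbon}
Let $t\subseteq[a]\times[b]$ be a ribbon.
\begin{itemize}
\item[$(i)$] We always have $\eps(t)\le\lambda/n$.
\item[$(ii)$] If $t\ne[a]\times[b]$, then $\eps(t)\le(\lambda/n)^2$.
\item[$(iii)$] If $t=[a]\times[b]$ and $a,b\ge2$, then $\eps(t)\le2\Lambda/n^2$.
\end{itemize}
\end{lemma}

\begin{proof}
If a ribbon $t'$ is an induced subgraph of $t$, then $\eps(t)\le\eps(t')$. To see
this, fix the coordinates of $P$ and $Q$ outside $t'$. Each edge outside $t'$ now
contributes a sign that depends on the free coordinates of only one side. Absorb these
signs into $\phi$ and $\psi$, apply the definition of $\eps(t')$, and average over the
fixed coordinates using Cauchy--Schwarz.

Taking $t'$ to be an edge proves $(i)$. For $(iii)$, take $t'=[2]\times[2]$. On
ordered pairs of distinct vertices its matrix is $B\otimes\one_2\one_2^\sT$, which
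has norm $2\Lambda$.

For $(ii)$, choose $(i,j)\notin t$, and then edges $(i,j')$ and $(i',j)$ of $t$. Call
the corresponding coordinates $x,x'$ on the left and $y,y'$ on the right. The induced
ribbon has kernel $A_{xy'}A_{x'y}$ or $A_{xy'}A_{x'y'}A_{x'y}$. It acts on a function
of $(y,y')$ in three steps. First apply $A/n$ in the variable $y$, which produces a
function of $(x',y')$. Next multiply by the sign $A_{x'y'}$, if that factor is
present. Finally apply $A/n$ in the variable $y'$. The norm is thus at most
$(\lambda/n)^2$.
\end{proof}

We now choose the parameters of the witness. Fix $\delta\in(0,1)$, let $\tau$ be
uniform on $[1-\delta,1]$, and put $\mu_j=\E\tau^j$. For $K>0$, let $M$ be the matrix
\eqref{eq:MW} with
\begin{align}
\alpha_j=2^{\binom j2}\mu_j\,(K/n)^j .\label{eq:alpha}
\end{align}
Its objective value is $\mu_1K\ge(1-\delta)K$.

In this subsection and the next, all tuples have independent uniform entries, and $D$
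averages over the last entry. For $P\in[n]^j$ let $w(P)=\prod_{i<i'}(1+A_{P_iP_{i'}})$.
This equals $2^{\binom j2}$ if the entries of $P$ are distinct and form a clique, and
$0$ otherwise. Given a vector $f$, define
\[
F_j(P)=w(P)f_P,\qquad U_{c,a}=K^{c/2+a}D^aF_{c+a},\qquad
\Sigma=\sum_{c+a\le r}\|U_{c,a}\|^2 .
\]
The functions $F_j$ and $U_{c,a}$ are symmetric, and they vanish on tuples with a
repeated entry. We have
\[
w(C,P,Q)=2^{-\binom c2}\,w(C,P)\,w(C,Q)\prod_{i\le a,\,j\le b}(1+A_{P_iQ_j}).
\]
Expanding the product in \eqref{eq:split}, we obtain
\begin{align}
f^\sT Mf&=\sum_{c=0}^r\ \sum_{a,b=0}^{r-c}\ \sum_{t\subseteq[a]\times[b]}
\omega_{c,a,b}\,I(c,a,b,t),\qquad
\omega_{c,a,b}=\frac{\mu_{c+a+b}}{2^{\binom c2}c!\,a!\,b!}\le1,\label{eq:expand}\\
I(c,a,b,t)&=K^{c+a+b}\,\E\big[F_{c+a}(C,P)\,F_{c+b}(C,Q)\,A_t(P,Q)\big].\nonumber
\end{align}

\begin{lemma}\label{lem:terms}
There is $\theta=\theta(r,\delta)\in(0,\omega_{r,0,0}]$ such that the terms of
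\eqref{eq:expand} with $t=\emptyset$ add up to at least
\begin{align}
\omega_{r,0,0}\|U_{r,0}\|^2+\theta\big(\Sigma-\|U_{r,0}\|^2\big).\label{eq:mainterm}
\end{align}
If $t\neq\emptyset$, let $t^\circ$ be the ribbon obtained by deleting the isolated
vertices of $t$, and let $a',b'$ be the sizes of its sides. Then
\begin{align}
|I(c,a,b,t)|\le\eps(t^\circ)\,K^{(a'+b')/2}\,\Sigma .\label{eq:errterm}
\end{align}
\end{lemma}

\begin{proof}
We have $I(c,a,b,\emptyset)=\langle U_{c,a},U_{c,b}\rangle$. For each $c$, the matrix
$(\omega_{c,a,b})_{a,b}$ is a positive multiple of the Gram matrix of the linearly
independent random variables $\tau^{c/2+a}/a!$. So it is positive definite. Let
$\theta$ be the least eigenvalue of these $r+1$ matrices. This gives
\eqref{eq:mainterm}.

For $t\ne\emptyset$, average first over the coordinates that are isolated in $t$.
With $P',Q'$ denoting the remaining coordinates, this gives
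\[
I(c,a,b,t)=K^{(a'+b')/2}\,
\E\big[U_{c+a',\,a-a'}(C,P')\,U_{c+b',\,b-b'}(C,Q')\,A_{t^\circ}(P',Q')\big].
\]
Apply the definition of $\eps(t^\circ)$ for each value of $C$, and then
Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $K_0\ge1$ be the minimum in \eqref{eq:two}. Every ribbon with sides $a',b'\le r$
satisfies $\eps(t)K_0^{(a'+b')/2}\le2$. For complete ribbons with a side of size one,
this follows from Lemma \ref{lem:ribbon}$(i)$, because $a'+b'\le r+1$. For the other
complete ribbons it follows from part $(iii)$, and for the rest from part $(ii)$.

Take $\delta=1/2$ and $K=\kappa K_0$ with $\kappa\le1$. Since $a'+b'\ge2$, Lemma
\ref{lem:terms} gives $f^\sT Mf\ge(\theta-2\kappa N_r)\Sigma$, where $N_r$ is the
number of terms in \eqref{eq:expand}. So $M\succeq0$ for $\kappa=\theta/(2N_r)$, and
its value is at least $\kappa K_0/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sp}$(b)$}

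The upper bound is part $(a)$. For the lower bound, fix $\delta\in(0,1)$ and use the
witness \eqref{eq:alpha} with $K^r=(1-\delta)\,r!\sqrt n$. All $o(1)$ terms below are
uniform in $f$.

Recall that $\lambda/n=n^{-1/2}$. If $a'+b'<2r$, Lemma \ref{lem:ribbon}$(i)$ bounds
the right side of \eqref{eq:errterm} by $n^{-1/2}K^{r-1/2}\Sigma=o(1)\Sigma$. If
$a'=b'=r$ and $t$ is not complete, part $(ii)$ bounds it by
$n^{-1}K^r\Sigma=o(1)\Sigma$. The only term left is $I_*=I(0,r,r,[r]\times[r])$.

Let $\sigma(P)$ be the sum of the labels of a tuple $P\in[n]^r$. For the complete
ribbon, $A_t(P,Q)=(-1)^rH_{\sigma(P),\sigma(Q)}$. Hence
\[
|I_*|=K^{2r}\,|z^\sT Hz|,\qquad\text{where }
z_s=\E\big[F_r(P)\,\mathbb I(\sigma(P)=s)\big].
\]
Let $\rho$ be the probability that $w(P)\ne0$. The labels of $P$ are linearly
independent with probability $1-o(1)$, and $j$ linearly independent vectors have
exactly $2^{-j}n$ common neighbors. So $\rho=2^{-\binom r2}+o(1)$.

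The symplectic group preserves adjacency and sums, and it is transitive on nonzero
vectors. So for each $s\ne0$, the probability that $w(P)\ne0$ and $\sigma(P)=s$ is at
most $\rho/(n-1)$. The probability that $\sigma(P)=0$ is $1/n$. By Cauchy--Schwarz,
\[
\sum_{s\ne0}z_s^2\le\frac{\rho}{n-1}\|F_r\|^2,\qquad z_0^2\le\frac1n\|F_r\|^2 .
\]
Let $z'$ be $z$ with its entry $z_0$ replaced by zero. Row $0$ of $H$ consists of
ones, and $\sum_sz_s=D^rF_r$. Thus $z^\sT Hz=z'^{\sT}Hz'+2z_0D^rF_r-z_0^2$, and
\[
|I_*|\le K^r\Big(\frac{\rho\sqrt n}{n-1}+\frac1n\Big)\|U_{r,0}\|^2+
\frac{2K^{r/2}}{\sqrt n}\|U_{r,0}\|\,\|U_{0,r}\|
\le\frac{(1-\delta)\,r!}{2^{\binom r2}}\|U_{r,0}\|^2+o(1)\Sigma .
\]
Since $\mu_{2r}\le\mu_r$, this gives
$\omega_{0,r,r}|I_*|\le(1-\delta)\,\omega_{r,0,0}\|U_{r,0}\|^2+o(1)\Sigma$. Comparing
with \eqref{eq:mainterm}, we find $f^\sT Mf\ge(\delta\theta-o(1))\Sigma$. So for large
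$m$ the witness is feasible, with value at least $(1-\delta)^2(r!\sqrt n)^{1/r}$.
Since $\delta$ was arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:sample}}

The graph will be an induced subgraph of a larger symplectic graph. We sample vertices
at random and then delete some of them to control the operator norm, following a
method of Bourgain and Tzafriri \cite{BT91}.

Write $\|Z\|_{\infty\to1}$ for the maximum of $x^\sT Zy$ over sign vectors $x,y$, and
$Z_V$ for the principal submatrix of $Z$ on $V$. We use two published results.
\begin{itemize}
\item \emph{Sampling} (Rudelson and Vershynin \cite{RV07}, where it is stated for the
equivalent cut norm). Let $Z$ be symmetric, and let $V$ contain each index
independently with probability $\eta$. Then
\[
\E\|Z_V\|_{\infty\to1}\lesssim\eta^2\|Z-\operatorname{diag}Z\|_{\infty\to1}
+\eta\sum_i|Z_{ii}|+\eta^{3/2}\sum_j\Big(\sum_iZ_{ij}^2\Big)^{1/2}.
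\]
\item \emph{Grothendieck factorization} (see \cite{Tro09}). Every real matrix $Z$ can
be written as $D_1Z'D_2$, where $D_1,D_2$ are nonnegative diagonal matrices with
$\operatorname{Tr}D_1^2=\operatorname{Tr}D_2^2=1$, and
$\|Z'\|_2\le2\|Z\|_{\infty\to1}$.
\end{itemize}

Choose $m$ with $16n^2/L\le2^m<32n^2/L$, and put $N=4^m$. Then
$256n\le N\le1024\,n^2/(\log n)^2$. Let $V\subseteq\F_2^{2m}$ contain each vector
independently with probability $\eta=4n/N$.

With probability $1-o(1)$ we have $|V|\ge2n$. For $s\ne0$, the number of unordered
pairs in $V$ with sum $s$ is binomial, with parameters $N/2$ and $\eta^2$. Its mean is
$8n^2/N\ge(\log n)^2/128$. By the Chernoff bound and a union bound, with probability
$1-o(1)$ all these numbers are at most $16n^2/N$. Finally,
$\|H-I\|_{\infty\to1}\le2N^{3/2}$, so the sampling inequality gives
$\E\|H_V\|_{\infty\to1}\lesssim n^{3/2}$. By Markov's inequality,
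$\|H_V\|_{\infty\to1}\lesssim n^{3/2}$ with probability at least $1/2$. Fix a set $V$
with all three properties.

Apply the factorization to $H_V$. At least $|V|/2\ge n$ indices $i$ satisfy both
$(D_1)_{ii}^2\le4/|V|$ and $(D_2)_{ii}^2\le4/|V|$. Let $G$ be the subgraph of $\Sp_m$
induced on $n$ of them. Then
\[
\lambda(G)\le\frac{8}{|V|}\,\|H_V\|_{\infty\to1}\lesssim\sqrt n .
\]
Identify the vertices of $G$ with their labels. By bilinearity,
$B_{\{i,j\},\{k,l\}}=H_{i+j,\,k+l}$. So $B=\Psi H\Psi^\sT$, where $\Psi$ is the
incidence matrix of pairs and their sums. Since $\|\Psi\|_2^2\le16n^2/N$, we get
$\Lambda(G)\le16n^2/2^m\le L$. The bound on $\val(G;2r)$ follows from Theorem
\ref{thm:sp}$(a)$ and $2^m<32n^2/L$. \qed

\end{document}
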